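\documentclass[leqno]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\TOL}{\mathit{TOL}}
\newcommand{\pe}{p_{\mathrm{eval}}}
\newcommand{\pw}{p_{\mathrm{work}}}
\newcommand{\pc}{p_{\mathrm{cub}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newtheorem{asu}{Assumption}

\begin{document}

\title[Work lower bounds for nested integration]{When nesting makes integration harder: work lower bounds under the strong exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Randomized quasi-Monte Carlo estimators approximate nested integrals $\int f(\int g(\bs y,\bs x)\di\bs x)\di\bs y$ much faster than Monte Carlo estimators, provided that the composition of $f$ with the inner integral is regular. We study which worst-case rates are possible, for any algorithm, when $f$ is a nonconstant locally Lipschitz function and $g$ is only known to have bounded mixed derivatives of order $r$. Almost $\TOL^{-2/(2r+1)}$ evaluations of $g$ achieve a tolerance $\TOL$ in every fixed dimension, as for an ordinary integral. Our main result is that the total work behaves differently. Under the randomized strong exponential time hypothesis (SETH), the optimal work exponent for $f(z)=\max\{z,0\}$ is at least $1-o(1)$ as the outer dimension $d_1$ grows, for every fixed $r$. It also lies within an absolute constant factor of $2d_1/(d_1+2r)$. Under the almost-everywhere form of SETH, the first bound holds for every $f\notin C^\infty$. A polynomial-time computable $f$ then permits the work exponent of ordinary integration in all dimensions if and only if $f\in C^\infty$. For $r=1$, and without any complexity hypothesis, we determine the optimal exponent of linear outer cubature for each $f$. Finally, we consider the expected information gain with a uniform prior, a model with bounded mixed derivatives, and one observation with Gaussian noise of level $\sigma$. Under SETH, a work bound $\sigma^{-q}\TOL^{-p}$ with $p<1$ requires $q$ to grow linearly in the number of parameters.
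\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Integrals of the form
\begin{equation}\label{eq:I}
I(g)=\int_{[0,1]^{d_1}}f(\bar g(\bs y))\di\bs y,\qquad \bar g(\bs y)\coloneqq\int_{[0,1]^{d_2}}g(\bs y,\bs x)\di\bs x,
\end{equation}
describe the value of information in decision problems, loss probabilities in finance, and the expected information gain (EIG) of an experiment. The outer function $f$ is a maximum, an indicator, and a logarithm, respectively. We say that a method has exponent $p$ if it reaches a root-mean-square error (RMSE) of $\TOL$ at cost $\cl O(\TOL^{-p-\epsilon})$ for every $\epsilon>0$. Under standard conditions, the double-loop Monte Carlo (MC) estimator has exponent three \cite{Rya03,Rai18}, and multilevel MC reduces this to two in all three applications \cite{GG19,GH19,God20}.

Exponents below two have been obtained with the randomized quasi-MC (rQMC) method. Bartuska, Carlon, Espath, Krumscheid, and Tempone \cite{Bar23} used scrambled Sobol' points in both loops. They derived the exponent $10/9$ for regular integrands and $4/3$ for the EIG. Kaarnioja and Schillings \cite{Kaa24} reached exponent one for the EIG with a sparse tensor estimator. A multilevel estimator lowered $10/9$ to $8/9$ \cite{Bar24}, and a median-based estimator converges superpolynomially when $g$ and $f\circ\bar g$ are analytic \cite{Bar26}. Kernel quadrature exploits isotropic smoothness instead \cite{Che25}. Lower bounds have received much less attention, as noted in \cite{Che26}.

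All of these fast rates rely on regularity of the composition $f\circ\bar g$, which is either assumed or derived from many derivatives of $f$. For example, the sufficient conditions of Basu and Owen \cite{Bas16} use $d_1$ derivatives. For discontinuous integrands, the known rQMC rates deteriorate with the dimension \cite{He15}. Preintegration can restore them under monotonicity and additional smoothness \cite{Gri18}, and it has been applied to nested risk estimation \cite{Xu26}. It is natural to ask whether such hypotheses are a feature of the estimators or of the problem. The function $\bar g$ can be approximated on a sparse grid at a dimension-independent rate, so one may hope to treat $f$ afterward by a more elaborate computation.

This work shows that no such computation is fast enough, subject to the strong exponential time hypothesis (SETH), a standard but unproved conjecture on Boolean satisfiability. Let $f$ be nonconstant and locally Lipschitz, and let $g$ have bounded mixed derivatives of order $r$. Ordinary integration of such $g$ has exponent $2/(2r+1)$. The same holds for \eqref{eq:I} if only evaluations of $g$ are counted. For the total work, we prove the following worst-case results.
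\begin{enumerate}
\item Under the almost-everywhere form of SETH, a polynomial-time computable $f$ admits the work exponent $2/(2r+1)$ in every dimension if and only if $f\in C^\infty$. Otherwise, the exponent is at least $1-o(1)$ as $d_1\to\infty$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:dichotomy}). This bound covers adaptive, nonlinear, and surrogate-based algorithms.
\item For $f(z)=\max\{z,0\}$, the usual form of SETH suffices, and the work exponent is of order $d_1/(d_1+r)$ with absolute constants (Corollary~\ref{cor:kink}). This is the order for isotropic smoothness, so the dimension-independent rate offered by mixed smoothness is lost. Neither monotonicity nor algebraically decaying weights remove the barrier at exponent one (Corollary~\ref{cor:monotone} and Proposition~\ref{prop:weights}).
\item For the EIG with a uniform prior and one Gaussian observation, every exponent above $2/(2r+1)$ is attainable at a fixed noise level $\sigma$. Under SETH, an exponent below one forces the power of $\sigma^{-1}$ in the work bound to grow linearly in the number of parameters (Theorem~\ref{thm:EIG}).
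\end{enumerate}
For $r=1$, we also determine the exact exponent of linear outer cubature for each $f$, without any complexity hypothesis (Proposition~\ref{prop:cub}). It tends to two as $d_1\to\infty$ unless $f\in C^\infty$. For general algorithms, our bounds leave a gap between one and two in this limit.

Gaps between information and computation are known for other continuous problems. Papadimitriou and Tsitsiklis \cite{Pap86} proved NP-hardness in decentralized control, and Wasilkowski and Wo\'zniakowski \cite{Was93} constructed a linear problem with infinite combinatory complexity. Friedman \cite{Fri84} related integration at exponential precision to the class \#P. Hardness of computing the star discrepancy was shown in \cite{Gia12}, and \cite{Hol23} compared evaluation counts with running times for log-partition functions. We know of no earlier result that separates the two costs for nested integration.

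Our reduction splits Boolean variables into blocks, as in \cite{Wil05,Pat10}. Its main new ingredient is an exact identity, in which an alternating sum of boundedly many nested integrals equals the fraction of satisfying assignments times an averaged finite difference of $f$. A Tauberian argument in the manner of Shapiro \cite{Sha68} shows that this difference is large enough whenever $f\notin C^\infty$. The upper bounds serve as benchmarks and combine classical tools \cite{Bak59,Smo63,Hei99,Gil08}.

Section~\ref{sec:overview} collects the background. Section~\ref{sec:nested} treats general nested integrals and two examples, Section~\ref{sec:EIG} treats the EIG, and Section~\ref{sec:conclusion} states the remaining questions. Two auxiliary algorithms are given in the appendices.

\section{Brief overview of sparse grids and satisfiability}\label{sec:overview}

\subsection{Sparse grid approximation}
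Let $r\ge1$ be an integer. For $u:[0,1]^d\to\bb R$ whose derivatives below exist and are continuous, we set
\begin{equation}
\|u\|_r\coloneqq\max_{\bs\alpha\in\{0,\ldots,r\}^d}\|\partial^{\bs\alpha}u\|_\infty .
\end{equation}
The case $r=1$ is the condition imposed on experiment models in \cite{Bar23}. The symbol $\lesssim$ hides constants and fixed powers of $L+1$, where $L$ is a discretization level. In our algorithms, levels are logarithmic in the required accuracy. The following standard form of Smolyak's construction \cite{Smo63} is verified in Appendix~\ref{app:sparse}.

\begin{lem}[Sparse grid operator]\label{lem:sparse}
There are linear operators $A_L$, $L\ge0$, that use $\lesssim2^L$ point values and satisfy
\begin{equation}\label{eq:sparse}
\|A_Lu\|_\infty\lesssim\|u\|_\infty,\qquad\|A_Lu\|_r\lesssim\|u\|_r,\qquad\|u-A_Lu\|_\infty\lesssim2^{-rL}\|u\|_r .
\end{equation}
After $\lesssim2^L$ operations, $A_Lu$ and its integral over any subset of the variables can be evaluated at any point in $\lesssim1$ operations.
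\end{lem}

Using $A_Lu$ as a control variate, with independent uniform points $\bs y^{(i)}$, gives the randomized cubature rule
\begin{equation}\label{eq:QL}
Q_Lu\coloneqq\int_{[0,1]^d}A_Lu\di\bs y+2^{-L}\sum_{i=1}^{2^L}(u-A_Lu)(\bs y^{(i)}).
\end{equation}
Its RMSE is at most $2^{-L/2}\|u-A_Lu\|_\infty$.

\subsection{The strong exponential time hypothesis}
An instance of $k$-SAT is a conjunction of distinct clauses in $m$ Boolean variables, where each clause is a disjunction of at most $k$ literals. The task is to decide whether a satisfying assignment exists. Let $s_k$ be the infimum of all $s$ such that a randomized algorithm with running time $\cl O(2^{sm})$ answers every instance correctly with probability at least $2/3$. Define $s_k^*\le s_k$ in the same way, but require correctness only on all instances with $m$ variables for infinitely many $m$. Exhaustive search gives $s_k\le1$.

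\begin{asu}[Randomized SETH \cite{Imp01,Cal08}]\label{asu:SETH}
It holds that $\lim_{k\to\infty}s_k=1$.
\end{asu}

\begin{asu}[Almost-everywhere form]\label{asu:SETHae}
It holds that $\lim_{k\to\infty}s_k^*=1$.
\end{asu}

Assumption~\ref{asu:SETHae} is the stronger one. We use it only for arbitrary outer functions, whose irregularity may be confined to a sparse sequence of scales. The inequalities below that are stated in terms of $s_k$ or $s_k^*$ need neither assumption.

\section{Nested integration}\label{sec:nested}

\subsection{Cost model and notation}
An algorithm is a program for a random access machine with random bits. It receives $\TOL\in\{1/2,1/4,\ldots\}$ and uses words of $\cl O(\log\TOL^{-1})$ bits. In one step, it may request the value of $g$ at a dyadic point to a precision of its choice. The point and the value have a number of bits polynomial in $\log\TOL^{-1}$, and the error guarantee must hold for every admissible rounding. The work is the maximal number of steps. The program may depend on $f$, $r$, $d_1$, $d_2$, and a bound on $\|g\|_r$.

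\begin{dfn}[Cost exponents]
Fix $f$, $r$, $d_1$, and $d_2$. The exponent $\pw$ is the infimum of all $p$ such that, for every $R>0$, some algorithm approximates $I(g)$ with RMSE at most $\TOL$ and work $\cl O(\TOL^{-p})$, uniformly over $\|g\|_r\le R$.

The exponent $\pe$ is defined likewise, except that values of $g$ are exact, only their number is counted, and they may be processed in any way. The exponent $\pc$ counts the nodes $N$ of estimators
\begin{equation}\label{eq:cub}
\sum_{i=1}^N\omega_if(\bar g(\bs y^{(i)})),
\end{equation}
where the nodes and real weights have any joint distribution independent of $g$, and $\bar g$ is supplied exactly.
\end{dfn}

\begin{dfn}[Regularity of the outer function]\label{def:reg}
For continuous $f:\bb R\to\bb R$, let $\beta_f$ be the supremum of all $\beta\ge0$ such that $f$ belongs to the H\"older space $C^\beta$ on every compact interval. We say that $f$ has a singularity of order $\beta>0$ if
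\begin{equation}\label{eq:sing}
f(t)=P(t)+H(t)+o(|t|^\beta)\quad\text{as }t\to0,\qquad H(t)=c_+t_+^\beta+c_-(-t)_+^\beta,
\end{equation}
where $t_+\coloneqq\max\{t,0\}$, $P$ is a polynomial, and $H$ is not a polynomial.
\end{dfn}

Thus, $\beta_f=\infty$ exactly when $f\in C^\infty$. The function $f(z)=z_+$ has $\beta_f=1$ and a singularity of order one. We call $f$ polynomial-time computable if, on each compact interval, $j$ binary places of $f(z)$ can be computed in time polynomial in $j$.

\subsection{Upper bounds}
We describe all algorithms in exact arithmetic. On each dyadic cell involved, their formulas have Lipschitz constants polynomial in $\TOL^{-1}$. Rounding all numbers, including the random points, to a large multiple of $\log\TOL^{-1}$ bits therefore changes no exponent.

\begin{prop}[Attainable exponents]\label{prop:upper}
Let $f$ be locally Lipschitz, and set
\begin{equation}
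\bar p\coloneqq\max\left\{\frac{2}{2r+1},\frac{2d_1}{d_1+2\beta_f}\right\}.
\end{equation}
Then $\pe\le2/(2r+1)$ and $\pc\le\bar p$. If $f$ is polynomial-time computable, then $\pw\le\bar p$. If $f(z)=z_+$, then $\pw\le2d_1/(d_1+2r)$.
\end{prop}

\begin{proof}
We first remove the inner integral. Let
\[
e\coloneqq g-A_Lg,\qquad\tilde g(\bs y)\coloneqq\int_{[0,1]^{d_2}}A_Lg(\bs y,\bs x)\di\bs x .
\]
By \eqref{eq:sparse}, $\|e\|_\infty\lesssim2^{-rL}$ and $\|\tilde g\|_r\lesssim1$. For large $L$, all arguments of $f$ in this step lie in $[-R-2,R+2]$. For independent uniform $\bs y,\bs x^{(1)},\bs x^{(2)},\ldots$, define
\[
Z_{-1}\coloneqq f(\tilde g(\bs y)),\qquad Z_j\coloneqq f\Bigg(\tilde g(\bs y)+2^{-j}\sum_{i=1}^{2^j}e(\bs y,\bs x^{(i)})\Bigg),\quad j\ge0.
\]
Because $\bar g=\tilde g+\int e\di\bs x$, the Lipschitz property gives
\[
\bb E\big[|Z_j-f(\bar g(\bs y))|^2\big]\le C2^{-j}\|e\|_\infty^2,\qquad j\ge-1.
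\]
For $0\le j\le L$, we estimate $\bb E[Z_j-Z_{j-1}]$ from $2^{L-j}$ independent samples. Each variance and the squared bias of the sum are at most $C2^{-L}\|e\|_\infty^2$. Hence, we obtain $I(g)-\int f(\tilde g)\di\bs y$ with RMSE $\lesssim2^{-(r+1/2)L}$, from $\lesssim2^L$ operations and values of $g$ and $f$. The remaining integral $\int f(\tilde g)\di\bs y$ requires no further values of $g$. This proves the bound on $\pe$.

Next, fix a noninteger $0<\beta<\min\{\beta_f,rd_1\}$. Convolving $f$ with a smooth kernel of width $\delta\le1$ and sufficiently many vanishing moments gives $f_\delta$ such that
\[
|f-f_\delta|\le C\delta^\beta,\qquad|f_\delta^{(j)}|\le C\delta^{\beta-rd_1},\quad0\le j\le rd_1,
\]
on $[-R-2,R+2]$. The chain rule yields $\|f_\delta\circ\tilde g\|_r\lesssim\delta^{\beta-rd_1}$. With $\delta=2^{-L'/d_1}$, it follows from \eqref{eq:sparse} that
\[
\|f\circ\tilde g-A_{L'}(f\circ\tilde g)\|_\infty\lesssim\delta^\beta+2^{-rL'}\delta^{\beta-rd_1}\lesssim2^{-L'\beta/d_1}.
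\]
Thus, $Q_{L'}(f\circ\tilde g)$ has RMSE $\lesssim2^{-L'(1/2+\beta/d_1)}$ and uses $\lesssim2^{L'}$ operations and values of $f$. Letting $\beta$ increase proves $\pw\le\bar p$. The same argument with $\bar g$ in place of $\tilde g$ proves $\pc\le\bar p$.

Finally, let $f(z)=z_+$. We divide $[0,1]^{d_1}$ into $n^{d_1}$ dyadic cubes and interpolate $\tilde g$ on each by a polynomial of degree $r-1$ per variable. The resulting function $\check g$ satisfies $\|\tilde g-\check g\|_\infty\lesssim n^{-r}$. On each cube, $\check g_+$ is a fixed semialgebraic function of the local coordinates and the bounded nodal values. By Lemma~\ref{lem:semi} in Appendix~\ref{app:semi}, its mean can be computed to accuracy $\TOL$ with work $\cl O(\TOL^{-\epsilon})$. We estimate $\int(\tilde g_+-\check g_+)\di\bs y$ from $n^{d_1}$ MC samples, with RMSE $\lesssim n^{-r-d_1/2}$. This gives the exponent $2d_1/(d_1+2r)$, which is at least the exponent $2/(2r+1)$ of the first step.
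\end{proof}

\subsection{Encoding of constraints}\label{sec:encoding}
Fix a piecewise polynomial $\psi\in C^r(\bb R)$ with rational coefficients and breakpoints such that $0\le\psi\le1$, $\psi=1$ on $[1/4,3/4]$, and $\psi=0$ outside $(0,1)$. Let $C_\psi\coloneqq\|\psi\|_r\ge1$. Moreover, fix nonempty sets $U_1,\ldots,U_K\subseteq\{1,\ldots,d\}$ of size at most $k$, with repetitions allowed.

For $n=2^b$, we write $\bs y=(\bs c+\bs v)/n$, with a cell index $\bs c\in\{0,\ldots,n-1\}^d$ and local coordinates $\bs v\in[0,1]^d$. The $j$th constraint is a function $a_j(\bs c)\in\{0,1\}$ that depends only on $(c_i)_{i\in U_j}$. We set
\begin{equation}
\psi_j(\bs v)\coloneqq\prod_{i\in U_j}\psi(v_i),\qquad w_j(\bs y)\coloneqq a_j(\bs c)\psi_j(\bs v).
\end{equation}
The function $w_j$ is a sum of nonoverlapping bumps in at most $k$ variables. Hence, $\|w_j\|_r\le(C_\psi n^r)^k$, and the power of $n$ does not depend on $d$. Choose a power of two $h_0$ with $h_0K2^{Kr}C_\psi^{k+1}\le1$, and let
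\begin{equation}\label{eq:gS}
h=h_b\coloneqq h_0n^{-kr},\qquad g_{S,z}(\bs y,\bs x)\coloneqq z+h\sum_{j\in S}w_j(\bs y),\quad S\subseteq\{1,\ldots,K\}.
\end{equation}
Then $\|g_{S,z}\|_r\le|z|+1$. Finally, define
\begin{equation}\label{eq:D}
\Theta_{z,h}(\bs v)\coloneqq\sum_S(-1)^{K-|S|}f\Big(z+h\sum_{j\in S}\psi_j(\bs v)\Big),\qquad D_hf(z)\coloneqq\int_{[0,1]^d}\Theta_{z,h}(\bs v)\di\bs v .
\end{equation}
Neither quantity depends on the constraints.

\begin{lem}[Counting identity]\label{lem:identity}
Let $d_1=d$, and let $\lambda$ be the fraction of cells with $a_j(\bs c)=1$ for all $j$. Then
\begin{align}
\sum_S(-1)^{K-|S|}f(\bar g_{S,z}(\bs y))&=\Theta_{z,h}(\bs v)\prod_{j=1}^Ka_j(\bs c),\label{eq:pointwise}\\
\sum_S(-1)^{K-|S|}I(g_{S,z})&=\lambda D_hf(z).\label{eq:count}
\end{align}
\end{lem}

\begin{proof}
If $a_j(\bs c)=0$ for some $j$, the terms for $S$ and $S\cup\{j\}$ cancel for each $S\not\ni j$. Otherwise, \eqref{eq:pointwise} is the definition of $\Theta_{z,h}$. Integration gives \eqref{eq:count}.
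\end{proof}

The cancellation is exact even where the bumps rise and fall. This is essential because those regions have constant measure, whereas $\lambda$ may be as small as $n^{-d}$. We next show that the factor $D_hf$ detects any lack of smoothness.

\begin{lem}[Size of the averaged difference]\label{lem:tauber}
Let $f:\bb R\to\bb R$ be continuous.
\begin{enumerate}
\item[(a)] If $\beta>\beta_f$, there is an integer $R$ such that $\max_{|z|\le R}|D_{h_b}f(z)|\ge h_b^\beta$ for infinitely many $b$.
\item[(b)] If \eqref{eq:sing} holds and $K>\deg P$, there are a dyadic number $\zeta$ and $c>0$ such that $|D_hf(h\zeta)|\ge ch^\beta$ for all sufficiently small $h>0$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $D_hf(z)=\int f(z+ht)\di\mu(t)$ for a finite signed measure $\mu$ on $[0,K]$ with
\begin{equation}\label{eq:muhat}
\hat\mu(\xi)\coloneqq\int e^{\mathrm i\xi t}\di\mu(t)=\int_{[0,1]^d}\prod_{j=1}^K\big(e^{\mathrm i\xi\psi_j(\bs v)}-1\big)\di\bs v=(\mathrm i\xi)^K\int_{[0,1]^d}\prod_{j=1}^K\psi_j\di\bs v+\cl O(|\xi|^{K+1}).
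\end{equation}
The last integral is at least $2^{-d}$. Hence, $\hat\mu(\xi)\ne0$ for $0<|\xi|\le\xi_0$, for some $\xi_0>0$.

Suppose that (a) fails. Then, for every $R$, we have $|D_{h_b}f|\le C_Rh_b^\beta$ on $[-R-1,R+1]$ for all $b\ge0$. Fix $R$, and multiply $f$ by a compactly supported cutoff that equals one on $[-R-2,R+2]$. As $h_0K\le1$, the preceding bound is unchanged. In addition, $D_{h_b}f$ is now bounded on $\bb R$, uniformly in $b$.

Let $\varrho\coloneqq2^{-kr}=h_{b+1}/h_b$. Choose $\chi\in C_c^\infty(-\varrho\xi_0,\varrho\xi_0)$ equal to one near zero, and let $T_b$ be the Fourier multiplier with symbol $\chi(h_b\xi)$. Then $T_0f$ is smooth and $T_bf\to f$ uniformly. The function
\[
\xi\mapsto\frac{\chi(\varrho\xi)-\chi(\xi)}{\hat\mu(\xi)},
\]
extended by zero, is smooth and compactly supported. It is therefore the Fourier transform of a Schwartz function $\kappa$. Because $D_h$ has the symbol $\hat\mu(h\xi)$, we obtain
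\[
(T_{b+1}f-T_bf)^{(j)}(z)=h_b^{-j}\int_{\bb R}\kappa^{(j)}(t)\,D_{h_b}f(z-h_bt)\di t,\qquad j\ge0.
\]
Let $|z|\le R$. The integral over $|t|\le h_b^{-1}$ is $\cl O(h_b^\beta)$ by the assumed bound. The rest is $\cl O(h_b^\beta)$ by the decay of $\kappa^{(j)}$. Interpolating between consecutive values of $j$ yields
\[
\|T_{b+1}f-T_bf\|_{C^{\beta'}([-R,R])}\le Ch_b^{\beta-\beta'}.
\]
This is summable for $\beta'<\beta$, so $f\in C^{\beta'}([-R,R])$. Since $R$ and $\beta'<\beta$ were arbitrary, $\beta_f\ge\beta$, a contradiction.

For (b), homogeneity gives $D_hH(z)=h^\beta D_1H(z/h)$. If $D_1H$ vanished identically, (a) would imply $H\in C^\infty$, and $H$ would be a polynomial. By continuity, $D_1H(\zeta)\ne0$ for some dyadic $\zeta$. By \eqref{eq:muhat}, $\mu$ annihilates polynomials of degree less than $K$. Thus, $D_hf(h\zeta)=h^\beta D_1H(\zeta)+o(h^\beta)$.
\end{proof}

\subsection{Lower bounds for evaluations and cubature}
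The next result combines Lemmas~\ref{lem:identity} and~\ref{lem:tauber} with Bakhvalov's averaging argument \cite{Bak59}.

\begin{prop}[Unconditional lower bounds]\label{prop:cub}
Let $f$ be nonconstant and locally Lipschitz. Then
\begin{equation}
\pe=\frac2{2r+1},\qquad\pc\ge\max\left\{\frac2{2r+1},\frac{2d_1}{d_1+2r\beta_f}\right\}.
\end{equation}
In particular, $\pc=\max\{2/3,\,2d_1/(d_1+2\beta_f)\}$ for $r=1$.
\end{prop}

\begin{proof}
Let $d=d_1$. First, take $K=k=1$, $U_1=\{1\}$, and a point $z$ at which $f'(z)$ exists and is nonzero. Then $|D_hf(z)|\ge ch$ for small $h$, and $I(g_{\{1\},z})=f(z)+\lambda D_hf(z)$. Let the $n$ values of $a_1$ be independent fair bits. Each evaluation reveals at most one of them. After at most $n/2$ evaluations, the conditional variance of $\lambda$ is at least $1/(8n)$. The worst-case RMSE is therefore at least $cn^{-r-1/2}$. This proves the lower bound $2/(2r+1)$ for both exponents.

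Now let $\beta>\beta_f$, $k=1$, $K=d$, and $U_j=\{j\}$. Take $R$ from Lemma~\ref{lem:tauber}(a), one of the infinitely many $b$ provided there, and $|z|\le R$ with $|D_hf(z)|\ge h^\beta$. Suppose that a rule \eqref{eq:cub} with $N\le n^d/2$ nodes has RMSE at most $\TOL$ for $\|g\|_r\le R+1$. Let $E_{\bs c}$ be the error of the same nodes and weights for the function that equals $\Theta_{z,h}(\bs v)$ on cell $\bs c$ and zero elsewhere. This function vanishes on the cell boundary. By \eqref{eq:pointwise},
\[
\bb E\Bigg[\Big(\sum_{\bs c}E_{\bs c}\prod_{j=1}^da_j(c_j)\Big)^2\Bigg]^{1/2}\le2^d\,\TOL
\]
for all $\{0,1\}$-valued $a_j$. By multilinearity, the same bound holds with $4^d$ for all $\{-1,1\}$-valued $a_j$. For independent random signs, the products $\prod_ja_j(c_j)$ are orthonormal. Averaging therefore gives $\sum_{\bs c}\bb E[E_{\bs c}^2]\le16^d\,\TOL^2$.

At least $n^d/2$ cells have no node in their interior, and each of them has $|E_{\bs c}|=n^{-d}|D_hf(z)|$. It follows that $\TOL\ge cn^{-d/2-r\beta}$. Any smaller tolerance thus requires more than $n^d/2$ nodes. This holds for infinitely many $n$, so $\pc\ge2d/(d+2r\beta)$. We let $\beta\downarrow\beta_f$. The matching upper bounds are in Proposition~\ref{prop:upper}.
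\end{proof}

\begin{rmk}[Double-loop estimators]
The integrands \eqref{eq:gS} do not depend on $\bs x$, so every inner rule whose weights sum to one is exact for them. Double-loop and multilevel estimators with predetermined sample sizes then take the form \eqref{eq:cub}. Consider $f(z)=z_+^4$, which is thrice continuously differentiable with monotonic $|f''|$ and $|f'''|$, as required in \cite{Bar23}. For $r=1$, we obtain $\pc\ge2d_1/(d_1+8)$, which exceeds $10/9$ for $d_1\ge11$. Hence, the separate hypothesis on $f\circ\bar g$ in \cite{Bar23} cannot be dropped.
\end{rmk}

\subsection{Lower bounds for the total work}

\begin{thm}[Work of arbitrary algorithms]\label{thm:main}
Let $f$ be locally Lipschitz, $r,d_1,d_2\ge1$, and $k\ge3$.
\begin{enumerate}
\item[(i)] If $f$ has a singularity of order $\beta$, then
\begin{equation}\label{eq:main1}
\pw\ge\frac{s_kd_1}{d_1+kr\beta}.
\end{equation}
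\item[(ii)] If $f\notin C^\infty$, then
\begin{equation}\label{eq:main2}
\pw\ge\frac{s_k^*d_1-kr\beta_f}{d_1+kr\beta_f}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Let $d=d_1$, and let $U_1,\ldots,U_K$ list all nonempty subsets of $\{1,\ldots,d\}$ of size at most $k$. In case (i), we repeat sets until $K>\deg P$. The number $K$ is a constant throughout the proof.

Consider a $k$-SAT instance with $m$ variables. After adding fewer than $d$ unused variables, we have $m=db$. We split the variables into $d$ blocks of $b$ bits and identify the $i$th block with $c_i$. Assignments then correspond to cells, and $2^m=n^d$. Each clause involves at most $k$ blocks, so we can assign it to an index $j$ such that $U_j$ contains these blocks. Let $a_j(\bs c)=1$ if and only if $\bs c$ satisfies all clauses assigned to $j$. Then $\lambda=0$ for an unsatisfiable instance, and $\lambda\ge n^{-d}$ otherwise. A value of $g_{S,z}$ can be computed from the formula in time polynomial in $m$ and the number of bits involved.

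Fix a rational number $\beta'>\beta$ in case (i), or $\beta'>\beta_f$ in case (ii). We construct sets $\cl Z_b$ of dyadic numbers in a fixed interval $[-R,R]$ such that
\begin{equation}\label{eq:good}
\max_{z\in\cl Z_b}|D_hf(z)|\ge\tfrac12h^{\beta'}.
\end{equation}
In case (i), take $\cl Z_b=\{h\zeta\}$. By Lemma~\ref{lem:tauber}(b), \eqref{eq:good} holds for all large $b$. In case (ii), take $R$ from Lemma~\ref{lem:tauber}(a) with exponent $\beta'$. The function $D_hf$ is Lipschitz on $[-R,R]$, uniformly in $h\le h_0$. Hence, a uniform dyadic grid with $\cl O(h^{-\beta'})$ points satisfies \eqref{eq:good} for infinitely many $b$.

Let $p>\pw$, and take an algorithm with work $\cl O(\TOL^{-p})$ for $\|g\|_r\le R+1$. Choose a power of two $\TOL$ with
\[
2^{-K-5}n^{-d}h^{\beta'}\le\TOL\le2^{-K-4}n^{-d}h^{\beta'}.
\]
We run the algorithm on $g_{S,z}$ for all $S$ and all $z\in\cl Z_b$. By Chebyshev's inequality, each run has error at most $2\,\TOL$ with probability at least $3/4$. There are $2^{\cl O(m)}$ pairs $(S,z)$. Thus, medians $\hat I_{S,z}$ of $\cl O(m)$ independent runs all have error at most $2\,\TOL$ with probability at least $2/3$. We declare the instance satisfiable if
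\begin{equation}\label{eq:test}
\max_{z\in\cl Z_b}\Big|\sum_S(-1)^{K-|S|}\hat I_{S,z}\Big|>2^{K+1}\TOL .
\end{equation}

Suppose that all medians are accurate. If the instance is unsatisfiable, every exact sum vanishes by \eqref{eq:count}, and \eqref{eq:test} fails. If it is satisfiable and \eqref{eq:good} holds, one exact sum has modulus at least $n^{-d}h^{\beta'}/2\ge2^{K+3}\TOL$, and \eqref{eq:test} holds. The procedure is therefore correct for all large $m$ in case (i), where small instances are solved directly. It is correct for infinitely many $m$ in case (ii).

Up to a polynomial factor in $m$, the running time is $|\cl Z_b|\,n^{p(d+kr\beta')}$. As $n=2^{m/d}$, we conclude that
\[
s_kd\le p(d+kr\beta')\quad\text{in case (i)},\qquad s_k^*d\le kr\beta'+p(d+kr\beta')\quad\text{in case (ii)}.
\]
Letting $p$ and $\beta'$ decrease to their limits proves the theorem.
\end{proof}

\begin{cor}[Characterization of the admissible outer functions]\label{cor:dichotomy}
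Let $f$ be nonconstant, locally Lipschitz, and polynomial-time computable, and fix $r$ and $d_2$. If $\beta_f\ge rd_1$, then $\pw=2/(2r+1)$. Given Assumption~\ref{asu:SETHae}, the following also hold.
\begin{enumerate}
\item[(a)] We have $\pw=2/(2r+1)$ for all $d_1$ if and only if $f\in C^\infty$.
\item[(b)] If $f\notin C^\infty$, then $\liminf_{d_1\to\infty}\pw\ge1$.
\item[(c)] There is an absolute constant $c>0$ such that $\pw>2/3$ whenever $\beta_f\le cd_1/r$.
\end{enumerate}
Parts (b) and (c) do not require computability of $f$.
\end{cor}

\begin{proof}
The first statement follows from Propositions~\ref{prop:upper} and~\ref{prop:cub}, because $\pw\ge\pe$. For (b), let $d_1\to\infty$ and then $k\to\infty$ in \eqref{eq:main2}. Part (a) follows. For (c), fix $k$ with $s_k^*\ge5/6$ and set $c=1/(12k)$. Then \eqref{eq:main2} gives $\pw\ge9/13$.
\end{proof}

For fixed $r$, and under Assumption~\ref{asu:SETHae}, the number of derivatives that $f$ needs for the rate of ordinary integration is thus of exact order $d_1$.

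\begin{cor}[Order of the work exponent for the positive part]\label{cor:kink}
Let $f(z)=z_+$. Given Assumption~\ref{asu:SETH}, there is an absolute constant $c>0$ such that
\begin{equation}
c\,\frac{2d_1}{d_1+2r}\le\pw\le\frac{2d_1}{d_1+2r}\qquad\text{for all }r,d_1,d_2\ge1.
\end{equation}
Moreover, $\liminf_{d_1\to\infty}\pw\ge1$ for every fixed $r$.
\end{cor}

\begin{proof}
The upper bound is in Proposition~\ref{prop:upper}. Fix $k$ with $s_k>0$. Since $d_1+kr\le\frac k2(d_1+2r)$, \eqref{eq:main1} gives the lower bound with $c=s_k/k$. For the last claim, let $d_1\to\infty$ and then $k\to\infty$ in \eqref{eq:main1}.
\end{proof}

The value $2d_1/(d_1+2r)$ is the classical exponent for integrating functions in $C^r([0,1]^{d_1})$ \cite{Bak59}. For the positive part, mixed smoothness can therefore improve the work exponent over isotropic smoothness by at most a bounded factor.

\begin{rmk}[Need for a complexity hypothesis]
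For $f(z)=z_+$, consider a fine Riemann sum of $f(\tilde g)$ in the proof of Proposition~\ref{prop:upper}. Computing it amounts to counting the accepting inputs of a Boolean circuit of size $\lesssim2^L$. If $\mathrm{FP}=\#\mathrm P$, it follows that $\pw\le C/r$ with an absolute constant $C$. An unconditional proof of Corollary~\ref{cor:kink} would thus separate these two classes.
\end{rmk}

\subsection{Example 1: Monotone inner integrals}
Preintegration requires $\bar g$ to be strictly monotone in one variable \cite{Gri18,Xu26}. At any fixed order of smoothness, this property does not remove the barrier.

\begin{cor}[Expected excess and loss probability]\label{cor:monotone}
Let $f(z)=z_+$ or $f(z)=\mathbf 1_{\{z>0\}}$, and let $d_1\ge2$ and $k\ge3$. Restrict the definition of $\pw$ to integrands with $\partial g/\partial y_{d_1}\ge1/2$. Then
\begin{equation}
\pw\ge\frac{s_k(d_1-1)}{d_1-1+kr(r+2)}.
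\end{equation}
Given Assumption~\ref{asu:SETH}, $\liminf_{d_1\to\infty}\pw\ge1$ for every fixed $r$.
\end{cor}

\begin{proof}
Let $\phi:[0,1]\to[-1/2,1/2]$ be the inverse of $t\mapsto1/2+t+t_+^{r+1}$. Then $\phi\in C^r$ and $\phi'\ge1/2$, and bisection evaluates $\phi$ in polynomial time. The function $F(t)\coloneqq\int_0^1f(\phi(y)+t)\di y$ is Lipschitz. For small $|t|$,
\[
F(t)=\tfrac12+t-(-t)_+^{r+1}\qquad\text{or}\qquad F(t)=F(0)+\frac{t+t^2}2+\frac{(-t)_+^{r+2}}{r+2},
\]
for the indicator and the positive part, respectively. Thus, $F$ has a singularity of order $r+1$ or $r+2$.

Take $g_{S,z}$ in dimension $d=d_1-1$. The nested integral of $\phi(y_{d_1})+g_{S,z}$ with outer function $f$ equals that of $g_{S,z}$ with outer function $F$. The proof of Theorem~\ref{thm:main}(i), applied to $F$, gives the result.
\end{proof}

\subsection{Example 2: Weighted integrands}
Dimension-independent rQMC rates are usually obtained from weights that bound the influence of each variable. The next result allows the weights $\gamma_j=j^{-a}$ for any $a>0$, and even $\gamma_j=e^{-\sqrt j}$. Here, $d_1$ is part of the input, and bit lengths are measured in terms of $\log(d_1/\TOL)$.

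\begin{prop}[Decaying weights]\label{prop:weights}
Let $1\ge\gamma_1\ge\gamma_2\ge\cdots>0$ with $\log\gamma_j^{-1}=o(j/\log j)$, and let $f(z)=z_+$ or $f(z)=\mathbf 1_{\{z>0\}}$. Suppose that one algorithm attains RMSE $\TOL$ with work $\cl O(d_1^{\,C}\TOL^{-p})$, for all $d_1$ and all polynomials $g(\bs y)$ satisfying
\begin{equation}\label{eq:weights}
\|\partial^{\bs\alpha}g\|_\infty\le\prod_{j=1}^{d_1}\gamma_j^{\alpha_j}\qquad\text{for all }\bs\alpha\in\bb N_0^{d_1}.
\end{equation}
Given Assumption~\ref{asu:SETH}, it follows that $p\ge1$.
\end{prop}

\begin{proof}
Consider a $k$-SAT instance with $m$ variables and $1\le M=\cl O(m^k)$ clauses. Set $d_1=m$, and fix a rational $0<\delta<1/2$. Let $B(t)$ be the probability that a binomial variable with parameters $J$ and $t$ exceeds $J/2$, where $J=\lceil\log(4M)/(2\delta^2)\rceil$. By Hoeffding's inequality, $B(t)\le1/(4M)$ for $t\le1/2-\delta$, and $1-B(t)\le1/(4M)$ for $t\ge1/2+\delta$.

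Set the $j$th Boolean variable to true with probability $B(y_j)$, independently for each $j$. Let $V(\bs y)\in[0,M]$ be the expected number of violated clauses. This is a polynomial of degree at most $J$ per variable and total degree at most $kJ$, and it can be evaluated in polynomial time. If the instance is unsatisfiable, $V\ge1$ everywhere. Otherwise, $V\le1/4$ on a box of volume $(1/2-\delta)^m$.

Let $g\coloneqq h(1/2-V)$ with $h=2^{-\lceil\delta m\rceil}$. Markov's inequality for polynomials gives $\|\partial^{\bs\alpha}g\|_\infty\le hM(2J^2)^{kJ}$, and these derivatives vanish for $|\bs\alpha|>kJ$. Because
\[
\log\big(M(2J^2/\gamma_m)^{kJ}\big)=o(m),
\]
condition \eqref{eq:weights} holds for large $m$. Moreover, $I(g)=0$ for an unsatisfiable instance, and $I(g)\ge\frac h4(1/2-\delta)^m$ otherwise. One run with $\TOL$ a small fixed fraction of this gap decides the instance. Hence, $s_k\le p\,(\delta-\log_2(1/2-\delta))$. We let $\delta\to0$ and $k\to\infty$.
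\end{proof}

\begin{rmk}[Limit of this reduction]
For the integrands above, $\cl O(\TOL^{-1})$ random points distinguish $I(g)=0$ from $I(g)\ge\TOL$. Under Assumption~\ref{asu:SETH}, the exponent one is therefore exact for this decision problem. A larger lower bound for estimating $I(g)$ would require a different argument.
\end{rmk}

\section{Expected information gain estimation}\label{sec:EIG}
We consider one scalar observation
\begin{equation}\label{eq:data}
Y=G(\bs\theta)+\sigma Z,\qquad\bs\theta\sim\cl U([0,1]^{d_\theta}),\quad Z\sim\cl N(0,1),\quad\|G\|_r\le1,
\end{equation}
with independent $\bs\theta$ and $Z$. Let $\varphi_\sigma$ be the density of $\sigma Z$, and let $\cl H(\rho)\coloneqq-\int\rho\log\rho\di y$. The EIG is the mutual information of $\bs\theta$ and $Y$, that is,
\begin{equation}\label{eq:EIG}
EIG(G,\sigma)=\cl H(\rho)-\cl H(\varphi_\sigma),\qquad\rho(y)\coloneqq\int_{[0,1]^{d_\theta}}\varphi_\sigma(y-G(\bs\theta))\di\bs\theta .
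\end{equation}
All nonlinearities in \eqref{eq:EIG} are smooth for fixed $\sigma$. However, the experiments in \cite{Bar23} show that the rQMC error constants grow as $\sigma\to0$, and that work suggests Laplace-based importance sampling for small noise. We show that no algorithm avoids such growth over the whole class \eqref{eq:data} while keeping an exponent below one, if SETH holds.

An algorithm now evaluates $G$ and receives $\sigma,\TOL\in\{1/2,1/4,\ldots\}$. Bit lengths are measured in terms of $\log(1/(\sigma\TOL))$. We call a pair $p,q\ge0$ \emph{attainable} if some algorithm has RMSE at most $\TOL$ and work $\cl O(\sigma^{-q}\TOL^{-p})$, uniformly in $G$, $\sigma$, and $\TOL$.

\begin{thm}[Tolerance and noise exponents]\label{thm:EIG}
Consider the model \eqref{eq:data} with $r\ge1$ and $d_\theta\ge2$.
\begin{enumerate}
\item[(i)] The pair $(p,d_\theta+3)$ is attainable for every $p>2/(2r+1)$. The pair $(p,5)$ is attainable for every $p>2$.
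\item[(ii)] Every attainable pair satisfies
\begin{equation}\label{eq:tradeoff}
q\ge\frac{(s_k-p)(d_\theta-1)}{kr}\qquad\text{for all }k\ge3.
\end{equation}
\end{enumerate}
Given Assumption~\ref{asu:SETH}, for fixed $r$ and $2/(2r+1)<p<1$, the infimum of the attainable $q$ is thus of exact order $d_\theta$.
\end{thm}

\begin{proof}
(i) For $|y|\ge1$, we have $\rho(y)\le\sigma^{-1}e^{-(|y|-1)^2/2}$. At the cost of an error $\TOL$, we may restrict the entropy integral to $|y|\le T$, where $T\ge2$ and $T^2=\cl O(\log(1/(\sigma\TOL)))$. On this interval, differentiation under the integral gives $|\rho^{(j)}|\le C_j(T/\sigma^2)^j\rho$. As $\rho\le\sigma^{-1}$, it follows that
\[
|(\rho\log\rho)^{(j)}|\le C_j(T/\sigma^2)^j\rho\,(1+|\log\rho|)\le C_j(T/\sigma^2)^j\sigma^{-2}.
\]
A composite Newton--Cotes rule of sufficiently high fixed order therefore has error $\TOL$ with $\cl O(\sigma^{-2-\epsilon}\TOL^{-\epsilon})$ nodes. Its absolute weights sum to $\cl O(T)$.

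At each node, we estimate $\rho(y)$ by \eqref{eq:QL} and clip the estimate to $[\delta,\sigma^{-1}]$, where $\delta=(\sigma\TOL)^2$. Because $\|\varphi_\sigma(y-G)\|_r\le C\sigma^{-1-rd_\theta}$, the RMSE is $\lesssim\sigma^{-1-rd_\theta}2^{-(r+1/2)L}+\delta$. For $t,t'\in[0,\sigma^{-1}]$,
\[
|t\log t-t'\log t'|\le C(|t-t'|+\delta)\log\delta^{-1}.
\]
Up to logarithms, it suffices to take $2^L=(\sigma^{-1-rd_\theta}\TOL^{-1})^{2/(2r+1)}$. The first claim follows from $2+2(1+rd_\theta)/(2r+1)<d_\theta+3$. Plain MC in place of \eqref{eq:QL} needs $(\sigma\TOL)^{-2}$ samples per node, up to logarithms, which proves the second claim.

(ii) Let $d=d_\theta-1$ and $\bs\theta=(\theta_0,\bs y)$. We encode a $k$-SAT instance by $w_1,\ldots,w_K$ as in the proof of Theorem~\ref{thm:main}, with $K\ge2$. Divide the range of $\theta_0$ into $2^K$ equal intervals, indexed by the sets $S$, and let $v_0\in[0,1]$ be the local coordinate. On the interval with index $S$, define
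\begin{equation}
X_\pm(\bs\theta)\coloneqq
\begin{cases}
\psi(v_0)\sum_{j\in S}w_j(\bs y),&\text{if }(-1)^{K-|S|}=\pm1,\\
(K-1)\psi(v_0),&\text{otherwise}.
\end{cases}
\end{equation}
The two models $G_\pm\coloneqq hX_\pm$ satisfy $\|G_\pm\|_r\le1$ by the choice of $h_0$. We use the noise level $\sigma=\tau h$, where the constant $\tau\le1$ is fixed below. By scaling, $EIG(G_\pm,\sigma)=EIG(X_\pm,\tau)$.

We first compare the laws of $X_+$ and $X_-$, conditionally on the cell of $\bs y$. If the cell violates constraint $j$, adding or removing $j$ changes the parity of $S$ and preserves $\sum_{i\in S}w_i$. The two conditional laws then coincide and are supported in $[0,K-1]$. If the cell satisfies all constraints, the conditional laws are fixed measures $\nu_\pm$. The measure $\nu_-$ is supported in $[0,K-1]$. The measure $\nu_+$ is supported in $[0,K]$ and has an atom at $K$ of mass at least $a\coloneqq2^{-K-d-1}$. Thus, for $\lambda<1$, the law of $X_\pm$ is
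\[
(1-\lambda)\nu_0+\lambda\nu_\pm,
\]
where $\nu_0$ is a probability measure on $[0,K-1]$ that depends on the instance but not on the sign. Half of the intervals carry the Lipschitz map $(K-1)\psi$ onto $[0,K-1]$. Hence, $\nu_0$ dominates $c_0$ times Lebesgue measure on $[0,K-1]$, with $c_0>0$ independent of the instance.

Let $\rho_0=\nu_0*\varphi_\tau$, $\tilde\rho_\pm=\nu_\pm*\varphi_\tau$, and $\rho_\pm=(1-\lambda)\rho_0+\lambda\tilde\rho_\pm$. With the Kullback--Leibler divergence $D_{\rm KL}\ge0$, we have $\cl H(\rho_\pm)=-\int\rho_\pm\log\rho_0\di y-D_{\rm KL}(\rho_\pm\|\rho_0)$. Therefore,
\begin{equation}\label{eq:gap}
\cl H(\rho_+)-\cl H(\rho_-)\ge\lambda\int(\tilde\rho_--\tilde\rho_+)\log\rho_0\di y-D_{\rm KL}(\rho_+\|\rho_0).
\end{equation}

Each $t\in[0,K-1]$ lies in a subinterval of length $\tau$, so $\rho_0(t+\tau z)\ge c_0\varphi_1(|z|+1)$ for all $z\in\bb R$. This gives
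\[
\int\tilde\rho_-\log\rho_0\di y\ge\bb E\big[\log(c_0\varphi_1(|Z|+1))\big]\eqqcolon-C_0 .
\]
In the other direction, $\rho_0(y)\le\tau^{-1}\exp(-(y-K+1)_+^2/(2\tau^2))$. The atom at $K$ and Jensen's inequality yield
\[
-\int\tilde\rho_+\log\rho_0\di y\ge\log\tau+\frac{a\,\bb E[(1+\tau Z)_+^2]}{2\tau^2}\ge\log\tau+\frac a{2\tau^2}.
\]
We fix a power of two $\tau$ such that $\log\tau+a/(2\tau^2)-C_0\ge2$. It depends only on $d$, $k$, and $r$. The $\chi^2$ divergence bounds $D_{\rm KL}$ and is jointly convex, so
\[
D_{\rm KL}(\rho_+\|\rho_0)\le\chi^2(\rho_+\|\rho_0)=\lambda^2\chi^2(\tilde\rho_+\|\rho_0)\le\lambda^2e^{K^2/\tau^2}.
\]

Before encoding the instance, we add a constant number of new variables, each fixed by a unit clause. This preserves satisfiability and ensures $\lambda\le e^{-K^2/\tau^2}$. Then \eqref{eq:gap} gives
\begin{equation}\label{eq:designs}
EIG(G_+,\sigma)-EIG(G_-,\sigma)\ge\lambda\ge n^{-d}
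\end{equation}
for a satisfiable instance. For an unsatisfiable instance, the difference is zero. Medians of a constant number of runs with $\TOL=n^{-d}/16$ distinguish these cases. Up to a polynomial factor in $m$, the running time is
\[
\sigma^{-q}\TOL^{-p}=\cl O(n^{krq+dp})=\cl O\big(2^{m(p+krq/d)}\big).
\]
Hence, $s_k\le p+krq/d$, which is \eqref{eq:tradeoff}. For the final statement, fix $k$ with $s_k>p$.
\end{proof}

\begin{rmk}[Model evaluations and design comparison]
The bound \eqref{eq:tradeoff} does not come from the number of model evaluations. Along $G_t=G+t(\tilde G-G)$, the derivative of the entropy is $-\bb E[(\tilde G-G)(\bs\theta)\,(\log\rho_t)'(Y_t)]$, and $(\log\rho_t)'(Y_t)=-\bb E[Z|Y_t]/\sigma$. Thus,
\[
|EIG(\tilde G,\sigma)-EIG(G,\sigma)|\le\sigma^{-1}\|\tilde G-G\|_\infty;
\]
compare \cite{Pol16}. With $\tilde G=A_LG$, we see that $\cl O((\sigma\TOL)^{-1/r-\epsilon})$ evaluations suffice in every fixed dimension. For $r\ge2$ and large $d_\theta$, SETH excludes a comparable work bound. By \eqref{eq:designs}, the obstruction already arises when deciding whether two designs are equally informative or differ by a given amount.
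\end{rmk}

\section{Conclusion}\label{sec:conclusion}
For inner integrands with bounded mixed derivatives and a locally Lipschitz outer function, nesting does not change the exponent of the number of evaluations. Under the almost-everywhere form of SETH, it does change the work exponent in high dimensions unless the outer function is infinitely differentiable. For the positive part and the indicator, the usual form of SETH rules out a dimension-independent work exponent below one, even for monotone or weighted integrands. For the EIG, the same obstruction appears in the dependence on the noise level.

These are worst-case statements as $\TOL\to0$. They do not exclude fast convergence for a particular model, and evaluations of an expensive model may dominate the cost at practical tolerances. Two questions remain open. The first is the limit of $\pw$ for $f(z)=z_+$ as $d_1\to\infty$. Under SETH, its limit points lie in $[1,2]$, whereas $\pc$ tends to two. The second is whether an EIG estimator with $1\le p<2$ can have a noise exponent independent of $d_\theta$.

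\appendix

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
\begin{proof}
Let $B\in C^r(\bb R)$ be a rational piecewise polynomial supported in $[-1,1]$ whose integer translates sum to one. For $0\le i\le2^\ell$, choose $r$ equispaced dyadic points in $[0,1]$ within distance $2^{-\ell}$ of $i2^{-\ell}$, with spacing a fixed multiple of $2^{-\ell}$. Let $\pi_{\ell,i}u$ be the interpolating polynomial of degree $r-1$, and set
\[
P_\ell u(t)\coloneqq\sum_{i=0}^{2^\ell}B(2^\ell t-i)\,\pi_{\ell,i}u(t),\qquad\Delta_0\coloneqq P_0,\qquad\Delta_\ell\coloneqq P_\ell-P_{\ell-1}.
\]
These operators are uniformly bounded in the maximum norm. We have $u-P_\ell u=\sum_iB(2^\ell\cdot-i)(u-\pi_{\ell,i}u)$. Taylor's theorem and the Leibniz rule thus give $\|(u-P_\ell u)^{(j)}\|_\infty\le C2^{-\ell(r-j)}\|u\|_r$ for $0\le j\le r$, and the same bound follows for $\Delta_\ell u$. Applying it one variable at a time to $\Delta_{\bs\ell}\coloneqq\bigotimes_{i=1}^d\Delta_{\ell_i}$ yields
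\[
\|\partial^{\bs\alpha}\Delta_{\bs\ell}u\|_\infty\le C2^{-\sum_i\ell_i(r-\alpha_i)}\|u\|_r,\qquad\bs\alpha\in\{0,\ldots,r\}^d.
\]
Let $A_L\coloneqq\sum_{|\bs\ell|_1\le L}\Delta_{\bs\ell}$. This sum has $\lesssim1$ terms, which gives the first two bounds in \eqref{eq:sparse}. The third follows by summing over $|\bs\ell|_1>L$.

Finally, $A_Lu$ is a signed sum of $\lesssim1$ tensor products of the operators $P_\ell$. Each has $\cl O(2^L)$ coefficients, of which $\cl O(1)$ are active at any point. Integrating out variables preserves this structure, and the operation counts follow.
\end{proof}

\section{Integration of semialgebraic functions}\label{app:semi}
We use the following facts \cite{Boc98}. A set defined by a first-order formula in polynomial inequalities with rational coefficients has a quantifier-free description of the same kind. We call such sets, and functions with such graphs, semialgebraic. A univariate semialgebraic function, even with real parameters, is smooth outside a finite set. The finite sets in a semialgebraic family have uniformly bounded cardinality. The subdivision below is borrowed from the one-dimensional step of Yomdin's parametrization \cite{Yom87}.

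\begin{lem}[Subpolynomial work for a fixed family]\label{lem:semi}
Let $F:W\times[0,1]^d\to\bb R$ be a fixed bounded semialgebraic function, and let $\epsilon>0$. For rational $\bs w\in W$, the integral $\int_{[0,1]^d}F(\bs w,\bs v)\di\bs v$ can be computed to accuracy $\eta\in(0,1/2)$ with work $\eta^{-\epsilon}$ times a polynomial in the bit length of $\bs w$.
\end{lem}

\begin{proof}
We assume $|F|\le1$ and use induction on $d$. For $d=0$, the condition $F(\bs w)\le t$ is a fixed Boolean combination of polynomial inequalities, so bisection suffices.

For $d\ge1$, fix an integer $j\ge2$ and write $\bs w'=(\bs w,v_1,\ldots,v_{d-1})$. Call $t\in(0,1)$ regular if $F(\bs w',\cdot)$ is $C^{j+1}$ near $t$ and its derivatives of orders $j$ and $j+1$ have locally constant signs, possibly zero. The other points of $[0,1]$ form a semialgebraic family of finite sets. We list them as semialgebraic functions $0=e_0(\bs w')\le\cdots\le e_J(\bs w')=1$, with repetitions if needed, and set
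\[
\tilde F(\bs w',t)\coloneqq\sum_{i=1}^J(e_i-e_{i-1})F_i(t),\qquad F_i(t)\coloneqq F\big(\bs w',e_{i-1}+t(e_i-e_{i-1})\big).
\]
This function is semialgebraic, bounded by one, and has the same integral as $F$ in the last variable.

Each $F_i^{(j)}$ is monotone and of constant sign on $(0,1)$. Take a $j$th finite difference from $t$, with step $\min\{t,1-t\}/(2j)$, in the direction in which $|F_i^{(j)}|$ does not decrease. This difference is at most $2^j$ in modulus, so
\[
|\partial_t^j\tilde F(\bs w',t)|\le(4j)^j\min\{t,1-t\}^{-j}.
\]
We discard two dyadic end intervals of length between $\eta/16$ and $\eta/8$. The rest splits into $\cl O(\log\eta^{-1})$ intervals whose lengths equal their distances from $\{0,1\}$. On each, we apply a composite $j$-point Newton--Cotes rule with $\cl O(\eta^{-1/j})$ panels. The resulting rule has error at most $\eta/2$. Its nodes and weights are rational and independent of $\bs w'$, and its absolute weights sum to at most $C_j$.

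For each node $t$, we integrate $\tilde F$ over $v_1,\ldots,v_{d-1}$ to accuracy $\eta/(2C_j)$. This uses the induction hypothesis with parameter $(\bs w,t)$ and exponent $\epsilon/2$. Choosing $j>2/\epsilon$ completes the proof.
\end{proof}

\end{document}
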